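# The Least Distortion that Protects a Gaussian-Smoothed Thematic Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel weighted average determines the individual values behind it, so it must be distorted before it is published as a map. We determine how little distortion suffices when both the protection method and the attack are arbitrary. We assume a Gaussian kernel, a Poisson population of expected size $N$, independent values with bounded mean, variance and Fisher information, and a bandwidth $h$ with $Nh^2\ge\log^2N$ and $Nh^4\to0$. Away from the boundary, where there are $\nu$ elements per squared bandwidth, the critical error tolerance is $\exp\{-(\pi/8+o(1))\,\nu(\log\log N)^2/\log N\}$. Above it, an explicit noise field hides every single value. Below it, every method violates every $(p\%,\alpha)$ rule. For values in a fixed positive interval, the minimal noise level proposed earlier for such maps fails against a linear attack. For normal values of constant variance, we also find the exact limiting trade-off between accuracy and the risk of a typical element.

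## 1 Introduction

Spatial statistics are increasingly shown as smooth maps instead of coloured administrative regions. Smoothing blends each respondent with its neighbours and has been studied as a protection measure in its own right [10,24]. An exact smoothed map can nevertheless be inverted. It has to be distorted before release, and the basic question is by how much.

We build on the work of Hut, Goseling, van Lieshout, de Wolf and de Jonge [9]. They add a Gaussian field to the numerator of the kernel weighted average and introduce the $(p\%,\alpha)$ sensitivity rule. They then compute the noise level that defeats one attacker, who solves a linear system at the population locations. Other attackers, other methods such as rounding, and the dependence of utility on the bandwidth are left open. Later work has stressed the output format of a map [18]. It has also proposed to measure risk by the isolation of a unit, and asked how this relates to kernel maps [23].

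Outside the literature on maps, Gaussian process noise is known to give differential privacy [8], which here costs an error of order $1/(Nh^2)$. Lower bounds on distortion come from reconstruction attacks [6,11], and a transition for reconstruction under differential privacy is located in [5]. The idea that uncertainty about other respondents can replace noise underlies [2,12]. We know of no earlier matching upper and lower bounds for smoothed maps.

In this paper we give such bounds, with the exact constant in the exponent. They hold for Gaussian kernels, Poisson locations, independent continuous values and the bandwidths stated above. The threshold does not depend on $p$, $\alpha$ or the distribution of the values, provided that $\alpha$ exceeds the success probability of a blind guess. It is set by the most isolated elements.

Sect. 2 fixes the model. Sect. 3 shows that the noise of [9] is exponentially small and describes our attacker. The method and the results are in Sect. 4, the proofs are in Sects. 5–7, and Sect. 8 concludes.

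## 2 Preliminaries and Notation

Let $\mathcal D\subset\mathbb R^2$ be open and bounded, with Lipschitz boundary. Let $\rho$ be a probability density that is continuous and positive on $\overline{\mathcal D}$. The locations $\mathcal U=\{r_i\}$ form a Poisson process on $\mathcal D$ with intensity $N\rho$, and element $i$ has value $g_i$. With $k(r)=(2\pi)^{-1}e^{-|r|^2/2}$, the kernel weighted average is
$$m_h(r)=\frac{\sum_i g_i\,k((r-r_i)/h)}{\sum_i k((r-r_i)/h)},\qquad r\in\mathcal D .$$

Unless stated otherwise, the values are independent given $\mathcal U$, and $g_i$ has an absolutely continuous density $\gamma_{r_i}$ on $\mathbb R$. This density may depend on the location in any measurable way. We assume that the means are bounded, that the variances are at most $V$, and that the Fisher informations $\int(\gamma_r')^2/\gamma_r$ are at most $J$. Log-normal distributions with parameters in a compact set qualify.

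Throughout, $N\to\infty$ with
$$n:=Nh^2\ge\log^2N,\qquad nh^2\to0. \tag{1}$$
Thus a square of side $h$ at $r$ holds about $n\rho(r)$ elements, which is few compared with the number of such squares. We put
$$q=\frac{\log N}{(\log\log N)^2},\qquad \tau=\frac{\pi n}{8q}.$$
Note that $\log N\ll\tau\ll n$ and $q\log^2q\sim\log N$.

A *method* is any randomised rule that turns the data into a map $\tilde m$. This covers noise, rounding, rasterisation and perturbation of the microdata. For a tolerance function $\delta$, let $\mathcal E$ be the event that $|\tilde m-m_h|\le\delta$ everywhere on $\mathcal D$. The method is *$\delta$-accurate* if $\mathcal E$ holds with high probability, that is, with probability tending to 1.

The positive constants $c,C$ may change from line to line and do not depend on $N$ or on the element considered. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. By (1), both $N^Ce^{-c\tau}$ and $N^Ce^{Cn-c/h^2}$ are negligible.

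In proofs we measure distance in bandwidths and write
$$x_i=r_i/h,\qquad k_x=k(\cdot-x),\qquad G=\sum_ig_ik_{x_i},\qquad S=\sum_ik_{x_i}.$$
The region $\mathcal D/h$ meets $O(N)$ unit squares. By the Chernoff and Borell inequalities and a union bound, with high probability
$$\inf_{\mathcal D/h}S\ge cn,\qquad \sup_{\mathcal D/h}|W|\le C\sqrt{\log N}, \tag{2}$$
for any fixed centred stationary Gaussian field $W$ with continuous paths. Expected sums over Poisson points are computed by the Mecke formula [14].

Lastly, $\mathcal B_R$ denotes the bounded real functions on $\mathbb R^2$ with spectrum in the disc $|\xi|\le R$. On every line, $f\in\mathcal B_R$ extends to an entire function with $|f(z)|\le\|f\|_\infty e^{R|\operatorname{Im}z|}$. By Bernstein's inequality, $f$ is $R\|f\|_\infty$-Lipschitz. We fix a Schwartz function $\chi\in\mathcal B_1$ with $\chi(0)=\|\chi\|_\infty=1$. For a disc $B$, the concentric disc of twice the radius is $2B$.

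## 3 Motivation and Attacker Scenario

The method of [9] adds to the numerator of $m_h$ a Gaussian field with covariance $\sigma^2k((r-s)/h)$. For $0<p\le100$ and $0<\alpha<1$, the smallest noise level it allows is
$$\sigma=\frac{p}{100\,\Phi^{-1}((1+\alpha)/2)}\max_i\frac{g_i}{\sqrt{(K^{-1})_{ii}}},\qquad K=\big(k(x_i-x_j)\big)_{i,j}, \tag{3}$$
where $\Phi$ is the standard normal distribution function. This turns out to be very little noise.

**Theorem 1.** *Assume (1), and let the values be arbitrary numbers in a fixed interval $[g_-,g_+]\subset(0,\infty)$. Then the method with noise level (3) is $e^{-cn}$-accurate for some $c>0$.*

*Proof.* We use the polynomial reproduction argument of scattered data approximation [21]. If $W$ is a centred Gaussian field with covariance $k$, then
$$1/(K^{-1})_{ii}=\min_v\ \mathbb E\Big(W(x_i)-\sum_{j\ne i}v_jW(x_j)\Big)^2. \tag{4}$$

Let $L=\eta\sqrt n$, where $\eta$ is small and is chosen last. Since $hL\to0$, the region $\mathcal D/h$ contains a convex sector $T$ with apex $x_i$, radius $L$ and a fixed opening angle. Except with probability $e^{-cM}$, the other locations include $M=\lceil c_1nL^2\rceil$ independent uniform points of $T$. Put $m=\lfloor c_2\sqrt M\rfloor$.

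By the Remez inequality of [4], a polynomial $Q$ of degree at most $m$ satisfies $\sup_T|Q|\le C_0^m\sup_E|Q|$ whenever $E$ covers half of $T$. Here $C_0$ is absolute. So for $Q\neq0$, the set $\{|Q|>(2C_0)^{-m}\sup_T|Q|\}$ covers more than half of $T$.

These sets form a class of VC dimension at most $d=Cm^2$. The probability that the $M$ points miss one of them is at most $2(2eM/d)^d2^{-M/4}$ [3], which is below $e^{-cM}$ if $c_2$ is small. Otherwise $|Q(x_i)|\le(2C_0)^m\max_j|Q(x_j)|$ for all $Q$, with the maximum over the $M$ points. By duality, there are weights on these points with
$$\sum_j|v_j|\le(2C_0)^m,\qquad Q(x_i)=\sum_jv_jQ(x_j)\ \text{ for all }Q.$$

A directional derivative of $W$ of order $m$ has variance at most $2^mm!$. The Taylor remainder of that order about $x_i$ therefore has standard deviation at most $(2eL^2/m)^{m/2}$ on $T$. Since $L^2/m\le C\eta$ with $C$ independent of $\eta$, a small $\eta$ makes (4) at most $e^{-m}\le e^{-cn}$.

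As $M\ge c\log^4N$, this holds for all $i$ with high probability. Now apply (2). □

The level (3) does defeat the attacker for whom it was designed. That attacker, however, makes no use of the fact that values have a limited range.

Our attacker knows the locations, the method and the densities $\gamma_r$. He sees the whole map exactly and may compute any estimate from it. As in the classical $p\%$ rule, he may also know the values of a coalition of other elements. The coalition has at most $q$ members and may be chosen on the basis of the locations. The attacks that we construct use no coalition.

## 4 Proposed Method and Main Results

Let $Z$ be white noise on $\mathbb R^2$, and let $\zeta=(1-\Delta)^{-1}Z$ be the Whittle field [22], a stationary Gaussian field with continuous paths. Given a tolerance $\delta$, we propose to publish
$$\tilde m(r)=\frac{\sum_ig_i\,k((r-r_i)/h)+\delta(r)\,(\log N)\,\zeta(r/h)}{\sum_ik((r-r_i)/h)}. \tag{5}$$
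By (1) and (2), this method is $\delta$-accurate.

The rule of [9] treats the values as fixed. If all attackers are admitted, one of them simply names the right value. We therefore take the probability over the values as well as the noise.

**Definition 1.** *For $0<p\le100$ and $0\le\alpha<1$, a map is* safe according to the $(p\%,\alpha)$ rule *if all estimates $\hat g_i$ available to the attacker satisfy*
$$\max_i\ \mathbb P\Big\{|\hat g_i-g_i|<\frac p{100}|g_i|\ \Big|\ \mathcal U\Big\}\le\alpha .$$

Let $\alpha_0$ be the supremum of this probability over all locations and all constant guesses. This is what an attacker can achieve without the map.

We also use a stronger measure of protection. Given $\mathcal U$, take the total variation distance between the joint law of $g_i$ and the attacker's observations, and the product of their laws. The *leakage* $\Lambda_i$ is the maximum of this distance over coalitions. The map is safe whenever $\alpha_0+\max_i\Lambda_i\le\alpha$.

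Our main result is the following.

**Theorem 2.** *Assume the model of Sect. 2. Let $\beta\ge0$ be a smooth function with compact support in $\mathcal D$, and let*
$$\delta(r)=e^{-\beta(r)\tau}=\exp\Big\{-\frac\pi8\,\beta(r)\,Nh^2\,\frac{(\log\log N)^2}{\log N}\Big\}.$$

*(a) If $\beta<\rho$ everywhere, then with high probability the map (5) has $\max_i\Lambda_i\le(\log N)^{-c}$. In particular, for any fixed $p$ and $\alpha>\alpha_0$, it is safe with high probability.*

*(b) If $\beta>\rho$ somewhere, then for any fixed $p$ and $\alpha$, every $\delta$-accurate method is unsafe with high probability. More precisely, with high probability at least $N^c$ elements have an estimate, affine in the map, that is within $p\%$ with probability $1-o(1)$ given $\mathcal U$.*

*(c) If $\beta>4\rho$ somewhere, the conclusion of (b) also holds for arbitrary values in a fixed interval $[g_-,g_+]\subset(0,\infty)$. The estimates are then linear in the map, with coefficients that depend on the locations only.*

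The maximum in (a) is over the whole population, including elements near the boundary. The theorem says that the number of digits that can safely be shown is proportional to the local population density. A single map attains this number, to within any fixed factor less than 1, throughout any compact part of $\mathcal D$.

Since $n\gg\tau$, Theorem 1 and part (c) have the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, with high probability a linear attack on the map with noise level (3) violates any given $(p\%,\alpha)$ rule. This holds for the original form of the rule, with fixed values.*

Theorem 2 locates the first disclosures. A typical element remains uncertain up to a much higher accuracy.

**Theorem 3.** *Assume the model of Sect. 2, with no coalition. Let $\delta=e^{-2\pi\beta n}$ for a constant $\beta>0$. Add an element with value $g_0$ at a fixed $r_0\in\mathcal D$, and put $\theta=\min\{1,\beta/\rho(r_0)\}$.*

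*(a) For the map (5), every estimate has $\mathbb E(\hat g_0-g_0)^2\ge(1-\theta)/J-o(1)$.*

*(b) For every method, some estimate that is affine in the map has $\mathbb E[(\hat g_0-g_0)^2\,\mathbb 1_{\mathcal E}]\le(1-\theta)V+o(1)$.*

These expectations include the other locations. For normal values with variance $V$ we can take $J=1/V$, and the two bounds coincide. An optimal map then reveals exactly the fraction $\theta$ of the variance of $g_0$ in the limit.

## 5 Proof of Theorem 2(a)

A successful attack corresponds to a nearly band-limited function that is large at the target and small at the other locations. We show that the population leaves no room for such a function.

Put $\omega(x)=1/(\delta(hx)\log N)$, with $\beta=0$ outside $\mathcal D$. Multiplying (5) by $\omega S$ gives $\omega G+\zeta$. Given $\mathcal U$, the map is therefore a function of
$$Y=\sum_ig_i\psi_{x_i}+Z,\qquad \psi_x=(1-\Delta)(\omega k_x)\in L^2(\mathbb R^2).$$
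We give $Y$ to the attacker. Part (ii) of the first lemma is a form of the van Trees inequality [7].

**Lemma 1.** *Fix the locations and a target at $x_0$. Let $X$ be the set of other locations whose values are unknown to the attacker, and define*
$$\kappa^2=\min_v\Big\{J\sum_{x_j\in X}v_j^2+\Big\|\psi_{x_0}-\sum_{x_j\in X}v_j\psi_{x_j}\Big\|_2^2\Big\}. \tag{6}$$

*(i) The leakage for this coalition is at most $\sqrt{2V}\,\kappa$.*

*(ii) Every estimate of $g_0$ has mean squared error at least $1/(J+\kappa^2)$.*

*(iii) There is $\varphi$ with $\|\varphi\|_2\le1$ such that $u(x)=\langle\varphi,\psi_x\rangle$ satisfies $u(x_0)=\kappa$ and $\sum_{x_j\in X}u(x_j)^2\le J$.*

*Proof.* Subtract the known terms from $Y$. Then discard the component orthogonal to all $\psi_{x_j}$, which is independent noise. This leaves a finite-dimensional observation.

Let $v$ attain (6), and put
$$e=\psi_{x_0}-\sum_jv_j\psi_{x_j},\qquad s_j=-\frac{\gamma_{r_j}'(g_j)}{\gamma_{r_j}(g_j)},\qquad T=\sum_jv_js_j+\langle Z,e\rangle,$$
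with sums over $X$. Then $T$ is centred and independent of $g_0$, and $\mathbb ET^2\le\kappa^2$. For smooth bounded $F$ with bounded gradient, integration by parts gives
$$\frac d{da}\,\mathbb E[F(Y)\mid g_0=a]=\mathbb E[F(Y)T\mid g_0=a].$$
Hence the laws of $Y$ given $g_0=a$ and given $g_0=a'$ are within $\kappa|a-a'|$ in total variation. Averaging over independent $a$ and $a'$ proves (i).

The same identity gives $\mathbb E[F(Y)(s_0-T)]=0$, while $\mathbb E[g_0(s_0-T)]=1$. By the Cauchy–Schwarz inequality, $1\le(J+\kappa^2)\,\mathbb E(g_0-F(Y))^2$. Such $F$ are dense among square integrable estimates, which proves (ii).

Finally, minimality gives $\langle e,\psi_{x_j}\rangle=Jv_j$, and so $\langle e,\psi_{x_0}\rangle=\kappa^2$. Taking $\varphi=e/\kappa$ proves (iii). □

The constant $\pi/8$ comes from the next lemma. Its one-dimensional step is a Remez inequality; see [20] for the sharp version for trigonometric polynomials. We give a direct proof, using an auxiliary function from [19].

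**Lemma 2.** *Let $F\in\mathcal B_R$ vanish at infinity, and let $0<s<|F(y)|$. Then the set $\{|F|>s\}$ has area at least $\pi R^{-2}\log^2(|F(y)|/s)$.*

*Proof.* Restrict $F$ to a line through $y$, parametrised by signed distance $z$ from $y$. On this line $E=\{|F|>s\}$ is a finite union of bounded open intervals. Write $2a$ for its length, and define the rational functions
$$\Theta(z)=\exp\int_E\frac{dx}{x-z},\qquad \vartheta(z)=a\,\frac{1+\Theta(z)}{1-\Theta(z)}.$$
In the upper half-plane, $\arg\Theta\in(0,\pi)$. Moreover, $\Theta<0$ on $E$, and $\Theta(z)=1-2a/z+O(z^{-2})$ at infinity. So $\vartheta$ preserves both half-planes, maps $E$ into $(-a,a)$, and equals $z+O(1)$ at infinity. The Herglotz representation then gives $|\operatorname{Im}\vartheta(z)|\ge|\operatorname{Im}z|$.

It follows that $H=\operatorname{Re}\sqrt{a^2-\vartheta^2}$ is positive and harmonic on $\Omega=(\mathbb C\setminus\mathbb R)\cup E$, with $H\le a$ on $E$. Also $H(z)\ge|\operatorname{Im}z|$, because
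$$2H^2=|a^2-\vartheta^2|+a^2-\operatorname{Re}\vartheta^2\ge|\vartheta|^2-\operatorname{Re}\vartheta^2=2(\operatorname{Im}\vartheta)^2 .$$

Thus $\log|F/s|-RH$ is subharmonic and bounded above on $\Omega$. Its upper limit is at most 0 at every finite boundary point. By the extended maximum principle [17, Sect. 3.6], it is nowhere positive. At $z=0$ this gives $a\ge R^{-1}\log(|F(y)|/s)$.

Finally, $\int_E|z|\,dz\ge a^2$. Integrating over the directions in $[0,\pi)$ yields the bound on the area. □

**Lemma 3.** *Fix $\varepsilon\in(0,1/10)$ and $K>0$. Consider a Poisson process with intensity at least $\mu$ on the disc of radius $\mu$ about $y$. For large $\mu$, the following holds except with probability*
$$\exp\{-(1-7\varepsilon)\tfrac\pi4\,\mu\log^2\mu\}.$$
*Every $f\in\mathcal B_1$ with $\|f\|_\infty\le1$ and $|f(y)|\ge\frac12$ satisfies $|f|\ge\mu^{-1/2+\varepsilon}$ at more than $K\mu$ points of the process.*

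*Proof.* Put $s=\mu^{-1/2+\varepsilon}$ and $F=f\,\chi(\varepsilon(\cdot-y))\in\mathcal B_{1+\varepsilon}$. Since $\chi$ is a Schwartz function, the set $\{|F|>2s\}$ lies within distance $\mu^{\varepsilon/2}$ of $y$. By Lemma 2, its area is at least
$$\pi(1+\varepsilon)^{-2}\log^2\frac1{4s}\ \ge\ A:=(1-6\varepsilon)\frac\pi4\log^2\mu .$$

Cover this set by the squares of a fixed grid of mesh $s/2$ that meet it. Since $|f|\ge|F|$ and $f$ is 1-Lipschitz, $|f|\ge s$ on their union. Only $O(\mu^{1-\varepsilon})$ squares can be used, so there are $e^{o(\mu)}$ possible unions.

A given union of area at least $A$ holds at most $K\mu$ points with probability at most
$$e^{-\mu A}(eA/K)^{K\mu}=e^{-(1-o(1))\mu A}.$$
A union bound completes the proof. □

We now prove Theorem 2(a). Cover the support of $\beta$ by finitely many open discs $B$, such that $2B\subset\mathcal D$ and
$$\beta\le\beta_0<\rho_0\le\rho\quad\text{on }2B,$$
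for positive constants $\beta_0,\rho_0$ depending on $B$.

An element outside these discs is at distance at least $c$ from the support of $\beta$. Taking $v=0$ in (6) gives $\kappa\le\|\psi_{x_0}\|_2\le C/\log N$ for it. It remains to treat the elements in one disc $B$.

**The good event.** Put
$$t=\beta_0\tau,\qquad R^2=2(1+\varepsilon)^2t,\qquad \mu=\frac{\rho_0n}{R^2}=\frac{4\rho_0\,q}{\pi\beta_0(1+\varepsilon)^2}.$$
In the coordinates $Rx$, the intensity on $2B$ is at least $\mu$, and
$$\frac\pi4\,\mu\log^2\mu\sim\frac{\rho_0}{\beta_0(1+\varepsilon)^2}\log N .$$
For small $\varepsilon$, the failure probability in Lemma 3 is thus at most $N^{-1-c}$.

Apply that lemma, with $K\mu\ge3q$, at each point in $\frac32B$ of a grid of mesh $\frac12$ in these coordinates. There are $O(N)$ such points. With high probability its conclusion holds at all of them, and we assume this from now on.

**Reduction to a band-limited function.** Take any target in $B$ and any coalition, and move the origin to the target. Let $\varphi$ and $u$ be as in Lemma 1(iii), and put $w(x)=u(x)e^{-\varepsilon|x|^2/2}$.

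Within distance $c/h$ of the origin $\beta\tau\le t$, and elsewhere $\beta\tau\le C\tau$. Hence $\omega$ and its derivatives up to order two are bounded at $y$ by $N^Ce^{t+\eta_N|y|^2}$, where $\eta_N=O(\tau h^2)\to0$. A Gaussian integral gives
$$\int k(y-x)\,e^{-\varepsilon|x|^2/2-i\xi\cdot x}\,dx=\frac1{1+\varepsilon}\exp\Big\{-\frac{\varepsilon|y|^2+2i\xi\cdot y+|\xi|^2}{2(1+\varepsilon)}\Big\}.$$
The Fourier transform $\hat w(\xi)$ is obtained by multiplying this function of $y$ by $\omega$, applying $1-\Delta$, and pairing with $\varphi$. In addition, $|u(x)|\le\|\psi_x\|_2\le N^Ce^{t+2\eta_N|x|^2}$. Therefore
$$|\hat w(\xi)|\le N^C(1+|\xi|^2)\,e^{t-|\xi|^2/(2+2\varepsilon)},\qquad |w(x)|\le N^Ce^{t-\varepsilon|x|^2/4}. \tag{7}$$
Let $f\in\mathcal B_R$ be the part of $w$ with frequencies $|\xi|\le R$. By (7), $\|w-f\|_\infty\le N^Ce^{-\varepsilon t}$, which is negligible.

**Conclusion.** Put $A=\|f\|_\infty$. Since $w(0)=\kappa$, we have $\kappa\le A+1/N$, so we may assume $A>1/N$. By (7), the maximum of $|f|$ is then attained within distance $C\sqrt t=o(1/h)$ of the target. At the nearest grid point, which lies in $\frac32B$, we have $|f|\ge A/2$.

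The good event now provides $3q$ locations at which $|f|\ge A\mu^{-1/2+\varepsilon}$. At least $q$ of them belong to $X$, and there $|u|\ge|w|\ge\frac12A\mu^{-1/2+\varepsilon}$. Lemma 1(iii) gives
$$J\ge\tfrac14\,qA^2\mu^{-1+2\varepsilon}\ge cA^2\mu^{2\varepsilon}.$$
Thus $\kappa\le C\mu^{-\varepsilon}$ for all targets in $B$ and all coalitions. Together with Lemma 1(i), this proves Theorem 2(a). □

## 6 Proof of Theorem 2(b) and (c)

We first show that any accurate map reveals the low frequencies of the microdata.

**Lemma 4.** *Fix $\varepsilon\in(0,1/10)$ and a disc $B$ with $2B\subset\mathcal D$. Suppose that $\delta\le e^{-t}$ on $2B$, where $c\tau\le t\le Cn$. Let $f(x)=\int e^{i\xi\cdot x}\,d\lambda(\xi)$ be real, where the complex measure $\lambda$ has total variation $e^{o(t)}$ and is supported on $|\xi|^2\le2(1-2\varepsilon)t$. For $x_0\in B/h$, put $u(x)=f(x)e^{-\varepsilon|x-x_0|^2/2}$.*

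*Then there is a linear functional $\mathcal L$ of the map, determined by $u$ and the locations, such that on $\mathcal E$*
$$\Big|\mathcal L-\sum_jg_ju(x_j)\Big|\le\eta_N\sum_j(1+|g_j|),$$
*with $\eta_N$ negligible.*

*Proof.* Take $x_0=0$ and define
$$\varphi(y)=\frac1{1-\varepsilon}\operatorname{Re}\int\exp\Big\{\frac{|\xi|^2+2i\xi\cdot y-\varepsilon|y|^2}{2(1-\varepsilon)}\Big\}\,d\lambda(\xi).$$
A Gaussian integral shows that $k*\varphi=u$, so $\int\varphi G=\sum_jg_ju(x_j)$. Moreover,
$$|\varphi(y)|\le e^{(1-\varepsilon+o(1))t-\varepsilon|y|^2/2}.$$

Let $\mathcal L=\int_{2B/h}\varphi(y)S(y)\,\tilde m(hy)\,dy$. On $\mathcal E$, it differs from $\int\varphi G$ by at most
$$e^{-t}\|\varphi\|_1\sup S+\sup|G|\int_{|y|>c/h}|\varphi| .$$
Both $e^{-t}\|\varphi\|_1$ and the last integral are negligible. □

To prove (b), choose $B$ such that $\rho\le\rho_0<\beta_0\le\beta$ on $2B$. Put
$$t=\beta_0\tau,\qquad R^2=\frac{2(1-2\varepsilon)t}{(1+\varepsilon)^2},\qquad\mu=\frac{\rho_0n}{R^2},\qquad a=(\tfrac12+\varepsilon)\log\mu .$$
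We work in the coordinates $Rx$. The intensity is then of order $\mu$ throughout the region and at most $\mu$ on $B$.

**Isolated elements.** The disc $B$ contains $N^{1-o(1)}$ disjoint discs of radius $a+1$. Consider the event that such a disc holds exactly one element, lying within distance 1 of its centre. These events are independent, and each has probability at least $e^{-\pi\mu(a+1)^2}$. Now
$$\pi\mu(a+1)^2\sim\frac{\rho_0}{\beta_0}\,\frac{(1+\varepsilon)^2(1+2\varepsilon)^2}{1-2\varepsilon}\,\log N, \tag{8}$$
and the coefficient of $\log N$ is less than 1 for small $\varepsilon$. So with high probability, at least $N^c$ elements of $B$ have no other element within distance $a$. With high probability we also have $|\mathcal U|\le2N$, and every unit square holds at most $C\log N$ elements.

**The attack.** For an isolated element at $x_0$, write $z=R(x-x_0)$ and take
$$f(x)=\chi(\varepsilon z)\,\frac{\cos\sqrt{|z|^2-a^2}}{\cosh a}.$$
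The second factor is a radial form of the Chebyshev window of antenna theory [15]. It is entire and bounded by 1 on $\mathbb R^2$. For complex $z$ we have $|\operatorname{Im}\sqrt{z\cdot z-a^2}|\le|\operatorname{Im}z|+a$, so by the Paley–Wiener theorem this factor belongs to $\mathcal B_1$ as a function of $z$.

Hence $f\in\mathcal B_{(1+\varepsilon)R}$. Since $\int|f|\,dz\le C$, its spectral measure has bounded total variation, and Lemma 4 applies.

We have $u(x_0)=1$, and $|u|\le2e^{-a}|\chi(\varepsilon z)|$ for $|z|\ge a$. Summing over unit squares gives
$$\sum_{j\ne0}u(x_j)^2\le Ce^{-2a}\log N,\qquad \sum_{j\ne0}|u(x_j)|\le Ce^{-a}\log N. \tag{9}$$
Because $\log N\le C\mu\log^2\mu$, the first bound tends to zero.

The attacker computes
$$\hat g_0=\mathcal L-\sum_{j\ne0}u(x_j)\,\mathbb E[g_j\mid\mathcal U].$$
Apart from the term bounded in Lemma 4, his error is centred, with variance at most $V\sum_{j\neq0}u(x_j)^2=o(1)$. Also $\mathbb P(\mathcal E\mid\mathcal U)\to1$ in probability. So the error tends to zero in conditional probability, uniformly over the isolated elements.

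The density of $g_0$ is at most $\int|\gamma_{r_0}'|\le\sqrt J$, so the relative error tends to zero in the same sense. This proves (b).

For (c), choose $B$ with $4\rho_0<\beta_0$ and take $a=(1+2\varepsilon)\log\mu$. This multiplies (8) by 4, so there are still $N^c$ isolated elements. The second bound in (9) now tends to zero. Hence $\hat g_0=\mathcal L$ has error $o(1)$ on $\mathcal E$, for all values in $[g_-,g_+]$. □

## 7 Proof of Theorem 3

Put $t=2\pi\beta n$, move the origin to the target and fix a small $\varepsilon$. The proof compares the density of the population with the density $t/(2\pi)$ of visible frequencies, in the spirit of Landau's sampling theorem [13].

**Part (a).** Lemma 1 applies with the constant $\omega=e^t/\log N$. Write $\ell(x_0\mid X)=\kappa^2/(J+\kappa^2)$. This quantity is translation invariant and, by (6), does not increase when $X$ grows. By Lemma 1(ii), the mean squared error is at least $(1-\mathbb E\ell)/J$.

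Let $\Gamma$ be the Gram matrix of the $\psi_x$ for $x$ in a finite set $\Pi$. The reciprocal of a diagonal entry of $(JI+\Gamma)^{-1}$ is the corresponding $J+\kappa^2$. Therefore
$$\sum_{x\in\Pi}\ell(x\mid\Pi\setminus\{x\})=\operatorname{tr}\Gamma(JI+\Gamma)^{-1}. \tag{10}$$

Let $L=\sqrt t/\varepsilon$ and $\nu=(1-\varepsilon)n\rho(r_0)$. Let $\Pi$ be a Poisson process of intensity $\nu$ on a square $Q$ of side $L$. Since $hL\to0$, the true intensity is at least $\nu$ on every translate of $Q$ that contains the target. Monotonicity, the Mecke formula and (10) give
$$\mathbb E\ell\le\frac1{L^2}\int_Q\mathbb E\,\ell(y\mid\Pi)\,dy=\frac{\mathbb E\operatorname{tr}\Gamma(JI+\Gamma)^{-1}}{\nu L^2}. \tag{11}$$

Let $Q'$ be the concentric square of side $L'=L+4\sqrt t=(1+4\varepsilon)L$. For $x\in Q$, the function $\psi_x$ differs negligibly in $L^2$ from its $L'$-periodisation restricted to $Q'$. The Fourier coefficients of that periodisation have modulus
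$$\omega\,(1+|\xi|^2)\,e^{-|\xi|^2/2}/L',\qquad\xi\in(2\pi/L')\mathbb Z^2 .$$
Those with $|\xi|^2>2(1+\varepsilon)t$ contribute negligibly. So all these $\psi_x$ lie at negligible distance from one space of dimension $d\sim(1+\varepsilon)\beta nL'^2$.

The eigenvalues of $\Gamma$ after the $d$ largest sum to at most the sum of the squared distances to that space. The expected trace in (11) is thus at most $d+o(1)$. Hence $\mathbb E\ell\le(1+O(\varepsilon))\beta/\rho(r_0)+o(1)$, and letting $\varepsilon\to0$ proves (a).

**Part (b).** Let $Q$ now be the centred square of side $L=\sqrt t$. The attacker adds dummy locations, so that the points in $Q$ other than the target form a Poisson process $\Pi$ of constant intensity $\nu=(1+\varepsilon)n\rho(r_0)$.

Let $e(x)$ be the vector of the $e^{i\xi\cdot x}$ with $\xi\in(2\pi/L)\mathbb Z^2$ and $|\xi|^2\le2(1-2\varepsilon)t$. It has $d\sim(1-2\varepsilon)\beta nL^2$ entries. Let $F$ be the matrix with columns $e(x)$, $x\in\Pi\cup\{0\}$. With $\eta=e^{-\sqrt n}$, put
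$$f(x)=e(0)^*(FF^*+\eta I)^{-1}e(x),\qquad H=F^*(FF^*+\eta I)^{-1}F .$$
Both are real, because the set of frequencies is symmetric. Moreover $f(x_j)=H_{0j}$ and $0\preceq H\preceq I$.

The coefficients of $f$ have absolute sum at most $d/\eta=e^{o(t)}$. So Lemma 4 applies, and $u$ is negligible outside $Q$. The attacker takes
$$\hat g_0=\mathbb E[g_0]+\mathcal L-\sum_ju(x_j)\,\mathbb E[g_j\mid\mathcal U],$$
where the sum includes the target. Since $u(0)=f(0)$ and $|u|\le|f|$,
$$\mathbb E[(\hat g_0-g_0)^2\mathbb 1_{\mathcal E}]\le V\,\mathbb E\big((I-H)^2\big)_{00}+o(1)\le V(1-\mathbb EH_{00})+o(1). \tag{12}$$

The matrix $H$ is unchanged when all points are translated on the torus $Q$. The Mecke formula therefore gives
$$\nu L^2\,\mathbb EH_{00}=\mathbb E\sum_l\frac{s_l^2}{s_l^2+\eta},$$
where the $s_l$ are the singular values of the matrix with columns $e(x)$, $x\in\Pi$.

Condition on $|\Pi|=M\le2\nu L^2$, and put $m=\min\{d,M\}$. By the Cauchy–Binet formula, $s_1\cdots s_m\ge|D|$ for any fixed $m\times m$ minor $D$. This minor is a nonzero Laurent polynomial with integer coefficients in $2m$ independent variables, each uniform on the unit circle. Such a polynomial has Mahler measure at least 1 [16], that is, $\mathbb E\log|D|\ge0$. This follows from Jensen's formula, applied to one variable at a time.

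Each $s_l^2$ is at most $dM\le n^C$. If $m'$ of the $m$ values $s_l^2$ are below $\sqrt\eta$, then
$$0\le\mathbb E\sum_{l\le m}\log s_l^2\le Cm\log n-\tfrac12\sqrt n\;\mathbb Em' .$$
So $\mathbb Em'=o(m)$. Since $M/(\nu L^2)\to1$ in probability, we obtain
$$\mathbb EH_{00}\ge\min\{1,d/(\nu L^2)\}-o(1).$$
Substituting in (12) and letting $\varepsilon\to0$ slowly proves (b). □

## 8 Discussion

We have determined, to leading order in the exponent, how accurately a Gaussian kernel average can be published in the model of Sect. 2. Where there are $\nu$ elements per squared bandwidth, the first disclosures become unavoidable at
$$\log(1/\delta)\sim\frac\pi8\,\nu\,\frac{(\log\log N)^2}{\log N},$$
and a typical value is fully disclosed at $\log(1/\delta)\sim2\pi\nu$. Rounding and discrete colour scales cannot improve on either figure, because the attacks apply to all methods. The first victims are isolated elements, which supports isolation as a measure of risk [23].

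The shape of the noise matters as well as its size. Suppose the noise has the covariance $\sigma^2k$ of [9], with $\sigma$ depending only on the locations. Let $\varphi_0$ be the function $\varphi$ of Lemma 4 restricted to $2B/h$. In the attack of Sect. 6, this noise contributes a term of variance
$$\sigma^2\int\varphi_0\,(k*\varphi_0)\le2\sigma^2\|\varphi\|_1 .$$
That attack therefore succeeds as soon as $\sigma^2\le e^{-\beta_0\tau}$. To leading order in the exponent, such noise needs $\sigma$ to be at least the square root of the optimal tolerance.

The thresholds are asymptotic, and convergence in $\log\log N$ is slow, so they should not be used as numerical prescriptions. For an actual data set, Lemma 1 holds for any locations and any bandwidth. Without coalitions it gives
$$\Lambda_i^2\le2V\Big(\frac1{((JI+\Gamma)^{-1})_{ii}}-J\Big),\qquad\Gamma=\big(\langle\psi_{x_i},\psi_{x_j}\rangle\big)_{i,j}.$$
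Like (3), this takes one matrix inversion, but it covers every estimate.

Our guarantee rests on the attacker's uncertainty about the other values, so it is weaker than differential privacy. The assumption of finite Fisher information excludes categorical variables. We have not determined the optimal tolerance at the boundary of the region, for other kernels, or for bandwidths of order $N^{-1/4}$ and larger. At such bandwidths the range $h\sqrt t$ used by our attacks approaches the size of the region, and we expect its shape to enter the answer.

## References

1. Bass, R.F., Gröchenig, K.: Random sampling of bandlimited functions. Israel Journal of Mathematics 177, 1–28 (2010). Earlier work on holes in random sets as the obstruction to sampling, the theme of Lemma 3
2. Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., Thakurta, A.: Noiseless database privacy. In: ASIACRYPT 2011. pp. 215–232. Springer (2011)
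3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM 36(4), 929–965 (1989)
4. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Mathematics of the USSR-Izvestiya 7, 345–356 (1973)
5. Cairney-Leeming, M., Bombari, S., Mondelli, M.: A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344 (2026)
6. Dinur, I., Nissim, K.: Revealing information while preserving privacy. In: PODS 2003. pp. 202–210. ACM (2003)
7. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79 (1995)
8. Hall, R., Rinaldo, A., Wasserman, L.: Differential privacy for functions and functional data. Journal of Machine Learning Research 14, 703–727 (2013)
9. Hut, D., Goseling, J., van Lieshout, M.C., de Wolf, P.P., de Jonge, E.: Statistical disclosure control when publishing on thematic maps. In: Privacy in Statistical Databases. pp. 195–205. Springer (2020), LNCS 12276
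10. de Jonge, E., de Wolf, P.P.: Spatial smoothing and statistical disclosure control. In: Privacy in Statistical Databases. pp. 107–117. Springer (2016), LNCS 9867
11. Kasiviswanathan, S.P., Rudelson, M., Smith, A.: The power of linear reconstruction attacks. In: SODA 2013. SIAM (2013), arXiv:1210.2381
12. Kifer, D., Machanavajjhala, A.: Pufferfish: a framework for mathematical privacy definitions. ACM Transactions on Database Systems 39(1) (2014)
13. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Mathematica 117, 37–52 (1967)
14. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
15. van der Maas, G.J.: A simplified calculation for Dolph–Tchebycheff arrays. Journal of Applied Physics 25, 121–124 (1954)
16. Mahler, K.: On some inequalities for polynomials in several variables. Journal of the London Mathematical Society 37, 341–344 (1962)
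17. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
18. Rendtel, U., Gril, L.: Kernel density smoothing as a means for the construction of anonymized regional maps. Discussion Paper 2025/6, School of Business & Economics, Freie Universität Berlin (2025)
19. Stein, E.M., Weiss, G.: An extension of a theorem of Marcinkiewicz and some of its applications. Journal of Mathematics and Mechanics 8, 263–284 (1959)
20. Tikhonov, S., Yuditskii, P.: Sharp Remez inequality. Constructive Approximation 52, 233–246 (2020)
21. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
22. Whittle, P.: On stationary processes in the plane. Biometrika 41, 434–449 (1954)
23. de Wolf, P.P.: Disclosure risk in a geo-spatial setting. arXiv:2606.13327 (2026)
24. de Wolf, P.P., de Jonge, E.: Safely plotting continuous variables on a map. In: Privacy in Statistical Databases. pp. 347–359. Springer (2018), LNCS 11126
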